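# Minimax Finite-Sample Analysis of Deep CCA-Based Post-Nonlinear Multimodal Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deep canonical correlation analysis (DeepCCA) learns what two views of the data share, without labels. Under a post-nonlinear mixture model with four bounded derivatives, Lyu and Fu bounded the leakage of the private components into a representation learned from $N$ samples. Their bound is at best of order $N^{-1/8}+\sqrt\nu$, where $\nu$ is the training cost. This paper determines the true order in $N$ when the private components have a regular density. With $r$ bounded derivatives, every solution of the criterion has leakage and total error $O(N^{-r}+\sqrt\nu)$, and the exponent is tight. The criterion can nevertheless be improved upon. A cross-fitted linear regression lowers the leakage to $O(N^{-r-1/2}+\sqrt{\nu/N}+\nu)$, and no estimator beats $N^{-r-1/2}$. For $r=4$, the exponent thus moves from $1/8$ to its minimax value $9/2$.**

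***Index Terms*—Multimodal learning, post-nonlinear mixtures, minimax rate, sampling inequality, cross-fitting**

## I. Introduction

Canonical correlation analysis (CCA) [3] and its deep versions [4] look for transformations under which two views of the data agree. The hope is that the common output keeps the shared information and discards what is private to each view.

Lyu and Fu justified this hope for post-nonlinear mixtures, first with unlimited data [2] and then with $N$ samples [1]. Their finite-sample proof combines a generalization bound with numerical differentiation, and gives the rate $N^{-1/8}$. The same method bounds root-mean-square derivatives by $N^{-1/6}$ under general nonlinear mixing [5], and by $N^{-1/8}$ for a single view [6]. More recently, Han, Matthes and Shen [7] obtained finite-sample subspace bounds for Gaussian latent variables, with the encoders held fixed. These results do not say how accurate a trained encoder can be.

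**Contributions.** We answer this question for the model of [1]. We sharpen the guarantee for every solution of the criterion, give a correction that gains a further factor $\sqrt N$ in leakage, and prove matching lower bounds. The rates at zero training cost and a fixed distance from the boundary are as follows.

| Method | Leakage | Total error |
|---|---|---|
| Any solution, bound of [1] ($r=4$) | $N^{-1/8}$ | not stated separately |
| Any solution (Theorem 2) | $N^{-r}$, tight | $N^{-r}$ |
| Corrected solution (Theorem 3) | $N^{-r-1/2}$ | $N^{-r}$ |
| Lower bound for all estimators (Theorem 4) | $N^{-r-1/2}$ | $N^{-r}$ |

The two exponents are known for approximating and integrating one univariate function whose values are observed; see Bakhvalov [10], Krieg and Sonnleitner [8], and Krieg, Novak and Sonnleitner [9]. Here no function value is observed, several unknown functions are coupled, and the latent law is unknown.

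Isolating a channel by second derivatives in the private variables is an idea of [2]. Our $L^2$ version is related to closed-range theorems for ridge functions [11], and uses the duality argument familiar from Korn's inequality. The correction follows the cross-fitted series approach of Newey and Robins [12]. The new ingredients are a logarithm-free sampling inequality for sums of ridge functions, a Lipschitz representer for the leakage, and the lower bounds for this model.

## II. Background

### A. Generative Model and Deep CCA

The two views are

$$x^{(q)}=g^{(q)}\big(A^{(q)}[s^\top,(c^{(q)})^\top]^\top\big)\in\mathbb R^{M_q},\qquad q=1,2. \tag{1}$$

Here $s\in\mathbb R^D$ is shared, $c^{(q)}\in\mathbb R^{D_q}$ is private, and the unknown invertible map $g^{(q)}$ acts entrywise. Given $N$ i.i.d. samples, the criterion of [1], [2] is

$$\min\ \frac1N\sum_{\ell=1}^N\big|u^{(1)}_\ell-u^{(2)}_\ell\big|^2,\qquad u^{(q)}_\ell=B^{(q)}f^{(q)}(x^{(q)}_\ell)\in\mathbb R^D, \tag{2}$$

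where $|\cdot|$ is the Euclidean norm. The constraints are that $f^{(q)}$ is entrywise and invertible with zero sample mean, and that $\frac1N\sum_\ell u_\ell^{(q)}(u_\ell^{(q)})^\top=I$.

We index all $M=M_1+M_2$ channels by $j$, and let $\mathcal J_q$ be the channels of view $q$. With $c=(c^{(1)},c^{(2)})$ and $z=(s,c)$, we have

$$x_j=g_j(t_j),\qquad t_j=\beta_j^\top s+\alpha_j^\top c,$$

where $\alpha_j$ vanishes on the private coordinates of the other view. Let $b_j$ be the corresponding column of $B^{(q)}$, and put

$$h_j=b_j\,f_j\circ g_j,\qquad u^{(q)}=\sum_{j\in\mathcal J_q}h_j(t_j),\qquad \phi=u^{(1)}-u^{(2)}. \tag{3}$$

### B. Finite-Sample Theory and Remaining Gap

**Assumption 1.** Each $A^{(q)}$ has full column rank, the matrices $\alpha_j\alpha_j^\top$ are linearly independent, and each $\alpha_j$ has at least two nonzero entries.

This holds almost surely in the setting of [1], where the mixing matrices are drawn from an absolutely continuous law and $D+D_q\le M_q\le D_q(D_q+1)/2$.

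**Theorem 1** ([1, Theorem 2]). *Assume the conditions of [1]. These include $M_1=M_2$, $D_1=D_2$, private coordinates in $[-C_p,C_p]$, cost at most $\nu$, fourth derivatives of $\phi$ bounded by $C_\phi$, and a learning class of Rademacher complexity $\mathfrak R_N$. With probability at least $1-\delta-\delta'$, an optimal solution satisfies $u_\ell^{(q)}=(\Theta^{(q)})^\top s_\ell+(\Omega^{(q)})^\top c^{(q)}_\ell$ with*

$$\|\Omega^{(q)}\|_F=O\Big(\tfrac{D(D+D_1)}{\delta'}\big(M_1\mathfrak R_N+\sqrt{\log(1/\delta)/N}\big)^{1/4}+\sqrt\nu\Big),$$

*provided the private coordinates keep a prescribed margin from $\pm C_p$.*

No lower bound accompanies this result. Also, a nonlinear remainder need not be a linear combination of $s$ and $c^{(q)}$. We therefore define the two matrices by least squares, which returns the same matrices whenever the identity holds, and we bound the remainder too.

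## III. Main Result

**Assumption 2.** The support $\mathcal S$ of $s$ is compact and connected, and $\operatorname{Cov}(s)$ is nonsingular. Given $s$, the vector $c$ lies in $[-C_p,C_p]^{D_1+D_2}$, where it has a density $p(c|s)$ between two positive constants.

This quantifies, and so strengthens, the positivity condition of [1]. It allows dependent components, and $s$ may lie on a curve. The next assumption is needed only for the correction.

**Assumption 3.** On the cube, $p(c|s)$ is Lipschitz in $c$, uniformly in $s$. Each $g_j$ is bi-Lipschitz on the range of $t_j$.

For a margin $\kappa\in[0,C_p)$, let $\mathcal Z_\kappa=\mathcal S\times[-C_p+\kappa,C_p-\kappa]^{D_1+D_2}$. The range $T_j=t_j(\mathcal Z_0)$ is a compact interval.

Fix an integer $r\ge1$. An *$(L,\nu)$-solution* is a feasible point of (2) with cost at most $\nu$ for which every $h_j^{(r-1)}$ is $L$-Lipschitz on $T_j$. It need not be optimal. The solutions of Theorem 1 qualify with $r=4$ and $L=O(C_\phi)$, as one sees by differentiating (7) below twice.

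For a representation $Y=(y_1,\dots,y_N)$, fit

$$y_\ell\approx\mu+(\Theta^{(q)})^\top s_\ell+(\Omega^{(q)})^\top c^{(q)}_\ell$$

by least squares over the samples with $z_\ell\in\mathcal Z_\kappa$. The *leakage* is $\|\Omega^{(q)}\|_F$. The *total error* $\mathcal E$ is given by

$$\mathcal E^2=\min_{\mu,\Theta}\frac1N\sum_{\ell:\,z_\ell\in\mathcal Z_\kappa}|y_\ell-\mu-\Theta^\top s_\ell|^2 .$$

Constants $C$, and those implied by $\lesssim$, may depend on the dimensions, the mixing matrices, the latent law, $r$ and $\kappa$. Put

$$\rho=N^{-r}+\Big(\frac{\log(2/\delta)}N\Big)^{r+1/2},\qquad \rho_0=\Big(\frac{\log(2/\delta)}N\Big)^{1/2}.$$

We say that the views have *separate extremes* if no point of $\mathcal S$ extremizes both some $\beta_i^\top s$, $i\in\mathcal J_1$, and some $\beta_j^\top s$, $j\in\mathcal J_2$. For example, this is generic when $\mathcal S$ is an ellipsoid and $D\ge2$.

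**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $N\ge C\log(2/\delta)$. With probability at least $1-\delta$, the following hold for all $L,\nu$ and for the output of either view of every $(L,\nu)$-solution.*

*(a) If $\kappa>0$, or if the views have separate extremes, then*

$$\|\Omega^{(q)}\|_F+\mathcal E\le C(\sqrt\nu+L\rho). \tag{4}$$

*(b) In all cases, including $\kappa=0$, (4) holds with $\rho_0$ in place of $\rho$.*

*(c) If $\sqrt\nu+L\rho_0\le1/C$, the singular values of $\Theta^{(q)}$ lie in $[1/C,C]$.*

The size of the network enters only through $L$ and $\nu$. Moreover, $\rho=O(N^{-r})$ even for $\delta=\exp(-N^{1/(2r+1)})$.

We now describe the correction. It uses a bin width $\Delta$ and a threshold $\gamma$. Let $N=2n$, and split the data into a *pilot half* and a *correction half*.

1. Compute a solution of (2) from the pilot half, by any measurable rule.
2. Cut each data axis into bins $[i\Delta,(i+1)\Delta)$. A *box* is a product of runs of consecutive bins. Call it admissible if it contains the coordinatewise pilot median and each bin of each run holds at least $\gamma\Delta n$ of the pilot samples lying in the box. Select the largest admissible box.
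3. On the correction samples in this box, minimize $\sum_\ell|\phi_\ell-v^{(1)}_\ell+v^{(2)}_\ell|^2$. Here $v^{(q)}=\sum_{j\in\mathcal J_q}v_j(x_j)$, and each $v_j$ is constant on bins. Set $\hat u=u^{(1)}-v^{(1)}$.
4. Repeat with the halves exchanged, obtaining $\hat u_1$ and $\hat u_2$. Regress $\hat u_1$ on $\hat u_2$ over the samples in both boxes, obtaining an affine map $\hat T$. Output $\hat u_1$ on its correction half and $\hat T\hat u_2$ on the other half.

Admissible boxes are closed under coordinatewise union. The largest is found by repeatedly deleting a deficient bin together with the bins beyond it, as seen from the median.

**Theorem 3.** *Let Assumptions 1–3 hold, and fix $\kappa>0$, $L$ and $\delta$. There is $\gamma_0>0$ such that, for each $\gamma\in(0,\gamma_0]$, the following holds with $C$ depending also on $L,\delta,\gamma$ and the bi-Lipschitz constants. Let $\varepsilon=\sqrt\nu+N^{-r}$ and*

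$$\max\{N^{-1/2},C\varepsilon\}\le\Delta\le1/C.$$

*Outside an event of probability $\delta$, if both pilots are $(L,\nu)$-solutions, then the output satisfies*

$$\|\Omega^{(q)}\|_F\le C\Delta\varepsilon,\qquad \mathcal E\le C\varepsilon, \tag{5}$$

*and the singular values of $\Theta^{(q)}$ lie in $[1/C,C]$.*

The smallest allowed $\Delta$ gives leakage $O(N^{-r-1/2}+\sqrt{\nu/N}+\nu)$.

Zero cost is attained by taking $f_j=g_j^{-1}$, extracting $s$ with a left inverse of $A^{(q)}$, and then centering and whitening. Suppose the learning class contains this solution, the $B^{(q)}$ are bounded, and the $f_j$ and $g_j$ have bounded derivatives up to order $r$. Then every optimal solution is an $(L,0)$-solution for a fixed $L$, and the corrected leakage is $O(N^{-r-1/2})$.

A lower bound must exclude outputs such as $Y=0$. Call $Y$ *$K$-nondegenerate* if $\mathcal E\le K$ and the singular values of $\Theta^{(q)}$ lie in $[1/K,K]$.

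**Theorem 4.** *Fix mixing matrices satisfying Assumption 1, and let $z$ be uniform on $[-1,1]^{D+D_1+D_2}$. Fix $q$, $\kappa\in[0,1)$, $K\ge1$ and $\delta$. There is $C$ such that the following hold for $N\ge C$.*

*(a) For every estimator, even one that knows the mixing matrices and the latent law, there are distortions $g_j$ with two properties. All derivatives of $g_j-\mathrm{id}$ up to order $r$ are bounded by $1/2$. With probability at least $1-\delta$, the output either fails to be $K$-nondegenerate or satisfies*

$$\mathcal E\ge N^{-r}/C\qquad\text{and}\qquad\|\Omega^{(q)}\|_F\ge N^{-r-1/2}/C .$$

*(b) If all $g_j=\mathrm{id}$, then with probability at least $1-\delta$ some $(C,0)$-solution has $\|\Omega^{(q)}\|_F\ge N^{-r}/C$.*

By (a), both rates in Theorem 3 are minimax optimal at $\nu=0$. By (b), minimizing (2) exactly does not by itself guarantee the optimal leakage.

## IV. Proof of Main Theorems

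Let $P$ be the law of $z$ and $P_N$ the empirical law. We treat one output coordinate at a time where possible.

Fix a positive margin $\kappa$; it is auxiliary when the claim concerns margin zero. A *window* is a set

$$W=\{z\in\mathcal Z_0:\ t_j\in I_j\text{ for all }j\}\supseteq\mathcal Z_\kappa,$$

where the $I_j\subseteq T_j$ are intervals. Write $w=1_W$, $\langle F,G\rangle=P(wFG)$ and $\|F\|^2=\langle F,F\rangle$. Let $\pi_j[F]$ be the density of the image of $Fw\,dP$ under $t_j$, and put $p_j=\pi_j[1]$. The window is *regular* if every $p_j$ is bounded below on $I_j$ by a positive constant. Our estimates depend on the window only through that constant.

The $\alpha_j$ are pairwise nonparallel, so each $t_j$ and each pair $(t_i,t_j)$ has a bounded density. Also, an affine function of $z$ that vanishes almost everywhere on $\mathcal Z_\kappa$ is zero. Hence, with $\zeta=(1,s,c^{(q)})$, the matrix $\Sigma=P(1_{\mathcal Z_\kappa}\zeta\zeta^\top)$ is nonsingular. Its empirical version $\hat\Sigma$ is within $O(\rho_0)$ of it by Hoeffding's inequality. If $y=\mu+\Theta^\top s+e$, the fitted coefficients differ from $(\mu,\Theta,0)$ by

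$$\hat\Sigma^{-1}P_N(1_{\mathcal Z_\kappa}\zeta e^\top). \tag{6}$$

The same holds at margin zero. In particular, $\|\Omega^{(q)}\|_F\lesssim\mathcal E$.

The first lemma replaces numerical differentiation, and loses no power of the mismatch.

**Lemma 1.** *Let $W$ be a window, and let $h_j$ be any functions with $\|h_j(t_j)\|<\infty$. Define $u^{(q)}$ and $\phi$ by (3). There are an affine function $m(s)$ and functions $e_j$, with $h_j-e_j$ affine, such that*

$$u^{(q)}=m(s)+\sum_{j\in\mathcal J_q}e_j(t_j)\quad(q=1,2),\qquad \|e_j(t_j)\|\lesssim\|\phi\|.$$

*Proof:* Each fiber $W_s=\{c:(s,c)\in W\}$ is convex and contains the ball $\mathcal B=\{|c|\le C_p-\kappa\}$. Put $\omega(s)=\|\phi(s,\cdot)\|_{L^2(W_s)}$, so that $\mathbb E\omega^2\lesssim\|\phi\|^2$.

Fix $j$. Choose a symmetric matrix $H$ with $\alpha_i^\top H\alpha_i=1\{i=j\}$, and let $\mathcal L=\operatorname{tr}(H\nabla_c^2)$. For almost every $s$, in the sense of distributions on the interior of $W_s$,

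$$\nabla_c^2[h_j(t_j)]=\pm\,\alpha_j\alpha_j^\top\mathcal L\phi. \tag{7}$$

We use Bogovskiĭ's theorem [14] in the following form. Let a domain lie in a fixed cube and be star-shaped with respect to a fixed ball. For $i=0,1$, every mean-zero $v\in H_0^i$ is the divergence of a field in $H_0^{i+1}$ of norm at most $C\|v\|_{H^i}$. The constant depends only on the cube and the ball.

Let $v$ be $h_j(t_j)$ minus its $L^2(W_s)$ projection onto affine functions of $c$. Write $v=\operatorname{div}X$ with $X\in H_0^1$. Since $\int X_a=-\int c_av=0$, the theorem applies to each $X_a$. This gives $v=\sum_{a,b}\partial_a\partial_bZ_{ab}$ with $Z\in H_0^2$ and $\|Z\|_{H^2}\lesssim\|v\|_{L^2}$. By (7) and the density of test functions in $H_0^2$,

$$\int_{W_s}v^2=\pm\int_{W_s}\phi\,\mathcal L(\alpha_j^\top Z\alpha_j)\lesssim\omega(s)\|v\|_{L^2}.$$

By symmetry, the $L^2(\mathcal B)$ projection of $h_j(t_j)$ onto affine functions has the form $\Lambda_s(t_j)$, with $\Lambda_s$ univariate and affine. The two projections differ by $O(\omega(s))$ in $L^2(\mathcal B)$, and hence in their coefficients. Thus

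$$\|h_j(t_j)-\Lambda_s(t_j)\|_{L^2(W_s)}\lesssim\omega(s).$$

If $|s-s'|$ is below a small constant $\epsilon_0$, the intervals $t_j(s,\mathcal B/2)$ and $t_j(s',\mathcal B/2)$ overlap in length $\gtrsim1$. On the overlap, both images of Lebesgue measure on $\mathcal B$ have density $\gtrsim1$. So the coefficients of $\Lambda_s-\Lambda_{s'}$ are $O(\omega(s)+\omega(s'))$.

Cover $\mathcal S$ by finitely many open balls of radius $\epsilon_0/4$ centered in $\mathcal S$. Each has positive probability, so it contains a point $s_i$ where the above estimates hold and $\omega(s_i)\lesssim\|\phi\|$. Since $\mathcal S$ is connected, any two balls are joined by a chain of intersecting balls. Therefore $\Lambda_s-\Lambda_{s_1}=O(\omega(s)+\|\phi\|)$. Integrating over $s$ gives an affine function $\Lambda^j$ with $\|h_j(t_j)-\Lambda^j(t_j)\|\lesssim\|\phi\|$.

The affine function $\sum_{\mathcal J_1}\Lambda^j(t_j)-\sum_{\mathcal J_2}\Lambda^j(t_j)$ now has norm $O(\|\phi\|)$, so its coefficients are $O(\|\phi\|)$. The two sums involve disjoint private coordinates. Each therefore equals a common $m(s)$ plus an affine function of $(s,c^{(q)})$ with coefficients $O(\|\phi\|)$. Because $A^{(q)}$ has full column rank, that function is a sum of affine functions of the $t_j$, $j\in\mathcal J_q$, of the same order. Adding these to $h_j-\Lambda^j$ gives $e_j$. ∎

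### A. A Sampling Inequality Without Logarithms

For an event $E$, both $\exp(N(P(E)/2-P_N(E)))$ and $\exp(N(P_N(E)-2P(E)))$ have expectation at most one. Hence, for either ordering $(Q,Q')$ of $P$ and $P_N$, and all $y>0$,

$$\Pr\big[Q(E)>2Q'(E)+2y/N\big]\le e^{-y}. \tag{8}$$

**Lemma 2.** *Fix some channels, intervals $I_j$ of length of order one, and an event $W$ on which $t_j\in I_j$ for those channels. Let $\eta\in(0,1)$ and $N\ge C_\eta\log(2/\delta)$. With probability at least $1-\delta$,*

$$Q(1_WF^2)\le CQ'(1_WF^2)+C\eta\sum_j\int_{I_j}e_j^2+C_\eta\rho^2 \tag{9}$$

*for both orderings and all $F=\sum_je_j(t_j)$ such that $|e_j|\le1$ and $e_j^{(r-1)}$ is 1-Lipschitz. Here $C$ does not depend on $\eta$. The statement also holds with the last two terms replaced by $C\rho_0^2$.*

*Proof:* Rescale to $I_j=[0,1]$, and put $H^2=\sum_j\int e_j^2$. Choose $A=A(r)$ so that

$$A\int_0^1\Big|\sum_{i<r}a_iu^i\Big|\,du\ge3|a|_1\qquad\text{for all }a\in\mathbb R^r.$$

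*Encoding.* For each dyadic $\tau\in[1/(\eta N),1]$, divide $[0,1]$ into cells of length $\tau$. On a cell $I$ with left endpoint $t_0$, write the Taylor polynomial of $e_j$ of degree $r-1$ in the variable $(t-t_0)/\tau$. Round its coefficient vector toward zero to $A\tau^ra_{j,I}$, with $a_{j,I}\in\mathbb Z^r$. Let $a^\tau$ collect all these integers.

The code $a^\tau$ determines a function $\tilde F$ with $|F-\tilde F|\le\lambda_\tau:=M(rA+1)\tau^r$. It also determines the event $E=W\cap\{|\tilde F|>2\lambda_\tau\}$, and

$$W\cap\{|F|>3\lambda_\tau\}\subseteq E\subseteq W\cap\{|F|>\lambda_\tau\}. \tag{10}$$

The Taylor remainder is at most $\tau^r$. If $a_{j,I}\ne0$, the choice of $A$ thus gives $\int_I|e_j|\ge2|a_{j,I}|_1\tau^{r+1}$. Consequently, in all cases,

$$\tau^{r+1}|a_{j,I}|_1\le\int_I|e_j|\,1\{|e_j|\ge\tau^r\}.$$

Multiplying by $\tau^r$ and summing a geometric series gives

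$$\sum_\tau\tau^{2r+1}|a^\tau|_1\le2H^2. \tag{11}$$

*Weighted union bound.* Since $\eta N\tau\ge1$, summing over all possible codes gives

$$\sum_a e^{-\eta N\tau|a|_1}\le\exp\big(4rM\tau^{-1}e^{-\eta N\tau}\big).$$

Let $x=\log(2N/\delta)$. Apply (8) to every code with

$$y=\eta N\tau|a|_1+4rM\tau^{-1}e^{-\eta N\tau}+x.$$

There are at most $N$ scales, so the total failure probability is at most $\delta$. By (10),

$$Q(W,|F|>3\lambda_\tau)\le2Q'(W,|F|>\lambda_\tau)+2\eta\tau|a^\tau|_1+\frac{8rM}{N\tau}e^{-\eta N\tau}+\frac{2x}N. \tag{12}$$

*Summing the scales.* Pointwise,

$$F^2\lesssim(\eta N)^{-2r}+\sum_\tau\lambda_\tau^2\,1\{|F|>3\lambda_\tau\},\qquad \sum_\tau\lambda_\tau^2\,1\{|F|>\lambda_\tau\}\le2F^2.$$

Only scales with $\lambda_\tau\le B:=\sum_j\|e_j\|_\infty$ contribute. Multiply (12) by $\lambda_\tau^2$, sum over these scales, and use (11). We obtain

$$Q(1_WF^2)\le CQ'(1_WF^2)+C\eta H^2+C_\eta N^{-2r}+CB^2x/N .$$

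Taylor approximation on an interval of any length $\tau\le1$ gives $B^2\lesssim H^2/\tau+\tau^{2r}$. With $\tau=x/(\eta N)$, the last term is at most $C\eta H^2+C_\eta(x/N)^{2r+1}$. Since $(x/N)^{2r+1}\lesssim\rho^2$, this proves (9).

For the last assertion, the functions $F$ have a uniform $\lambda$-net of log-cardinality $O(\lambda^{-1/r})$ [15]. Use the net points as $\tilde F$ at the levels $\lambda=M2^{-i}$, $i\ge0$, and take $y=C\lambda^{-1/r}+\log(2/\delta)$. The same summation leaves a remainder of order $\sum_\lambda\lambda^2y/N\lesssim\rho_0^2$. ∎

### B. Bounding the Error of Every Solution

**Lemma 3.** *Let $I_j^*=t_j(\mathcal Z_\kappa)+[-\kappa|\alpha_j|/2,\kappa|\alpha_j|/2]$. There is $\tau_0>0$ such that moving each endpoint inward by at most $\tau_0$ always gives a regular window, with a common constant.*

*Proof:* For small $\tau_0$ the set contains $\mathcal Z_\kappa$. Any $t\in I_j$ equals $t_j(z^*)$ for some

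$$z^*=z_0+(0,\sigma\alpha_j/|\alpha_j|),\qquad z_0\in\mathcal Z_\kappa,\quad|\sigma|\le\kappa/2.$$

Then $z^*=(s^*,c^*)\in\mathcal Z_{\kappa/2}$. For $i\ne j$, the point $t_i(z^*)$ lies in $I_i^*$, at distance at least

$$\tfrac\kappa2\big(|\alpha_i|-|\alpha_i^\top\alpha_j|/|\alpha_j|\big)>0$$

from its ends. Take $2\tau_0$ below all these numbers.

For $s\in\mathcal S$ within a fixed distance of $s^*$, the slice $\{c\in W_s:t_j=t\}$ then contains a disc of codimension one and fixed radius. By compactness of $\mathcal S$, such $s$ have probability bounded below, uniformly in $s^*$. Hence $p_j(t)\gtrsim1$. ∎

*Proof of Theorem 2:* Apply Lemma 1 to an $(L,\nu)$-solution. Each $e_j$ is a polynomial of degree at most $\max\{1,r-1\}$ plus the Taylor remainder of $h_j$. That polynomial has norm $O(L+\|\phi\|)$, so its coefficients are of the same order. Thus Lemma 2 applies to $\pm e_j/G$ with $G=C(L+\|\phi\|)$.

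On a regular window, $\int_{I_j}e_j^2\lesssim\|\phi\|^2$. Since $\phi=\sum_j\pm e_j(t_j)$, inequality (9) gives

$$\|\phi\|^2\le C\nu+C\eta\|\phi\|^2+C_\eta\rho^2(L^2+\|\phi\|^2).$$

Choose $\eta$ small, and then $N/\log(2/\delta)$ large, to absorb the terms in $\|\phi\|^2$. Next apply (9), with the other ordering, to each single channel on the event $\{t_j\in I_j\}$. The result is

$$\|\phi\|^2+\sum_jP_N\big[e_j(t_j)^2\,1\{t_j\in I_j\}\big]\lesssim\nu+L^2\rho^2. \tag{13}$$

Lemma 3 and (6) now give (a) for $\kappa>0$.

Suppose the extremes are separate. For a small enough auxiliary margin $\kappa$, every $z\in\mathcal Z_0$ has a view in which all channels satisfy $t_j\in t_j(\mathcal Z_\kappa)$. Otherwise a limit point, as $\kappa\to0$, would put one channel of each view at an end of its range. Its shared part would extremize both $\beta_i^\top s$ and $\beta_j^\top s$.

The two outputs differ by $\phi$. Therefore, everywhere on $\mathcal Z_0$,

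$$|u^{(q)}-m(s)|\le|\phi|+\sum_j|e_j(t_j)|\,1\{t_j\in I_j\}.$$

Together with (13), this completes (a).

For (b), take $W=\mathcal Z_0$ and use the second form of Lemma 2. It gives $\|\phi\|^2\lesssim\nu+\rho_0^2(L^2+\|\phi\|^2)$ and $P_Ne_j^2\lesssim\|e_j(t_j)\|^2+\rho_0^2G^2$. Hence $P_Ne_j^2\lesssim\nu+L^2\rho_0^2$.

For (c), part (b) gives $y=\mu+\Theta^\top s+e$ on the whole sample, with $P_N|e|^2\le1/4$. Since $y$ is centered and white, the sample covariance of $\Theta^\top s$ has eigenvalues in $[1/4,9/4]$. The sample covariance of $s$ is close to $\operatorname{Cov}(s)$, so the singular values of $\Theta$ are of order one. By (6), the same is true of $\Theta^{(q)}$. ∎

### C. Regularity of the Selected Box

We now use Assumption 3. Estimates on random quantities hold outside events of arbitrarily small fixed probability, at the price of larger constants. Only a bounded number of such events occur. The hypothesis on $\Delta$ makes $N$ as large as we need.

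Fix the index $i_0$ of a private coordinate of $\zeta$, and put

$$k(z)=1_{\mathcal Z_\kappa}(z)\,(\Sigma^{-1}\zeta)_{i_0}.$$

This function is bounded and orthogonal to all affine functions of $s$.

**Lemma 4.** *On any window, $p_j$ and $\pi_j[k]$ are bounded and Lipschitz on $I_j$, with uniform constants. For $i\ne j$,*

$$\|\pi_j[h(t_i)]\|_\infty\lesssim\|h\|_{L^1(I_i)},\qquad \operatorname{Lip}\big(\pi_j[h(t_i)]\big)\lesssim\|h\|_\infty.$$

*Proof:* The supremum bounds follow from the bounded densities of $t_j$ and $(t_i,t_j)$. Choose $v$ with $\alpha_j^\top v=1$ and $\alpha_i^\top v=0$. Then

$$\pi_j[F](t)=\frac1{|\alpha_j|}\,\mathbb E_s\int_{\alpha_j^\perp}(Fwp)\big(s,\ y+(t-\beta_j^\top s)v\big)\,dy.$$

Let $F$ be $1$, $k$ or $h(t_i)$, and move $t$ to $t'$ within $I_j$. The value of $t_i$ does not change. The integrand changes by $O(\|F\|_\infty|t-t'|)$ unless the point crosses a face of one of the two cubes, or an endpoint constraint of another channel.

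The normals of these hyperplanes come from a fixed finite set, and none is parallel to $\alpha_j$, by Assumption 1. Hence the $y$ for which a crossing occurs, within the bounded range of integration, have measure $O(|t-t'|)$. ∎

Apply Lemma 3 with a margin $\kappa'\le\kappa$ such that $P(\mathcal Z_{\kappa'})\ge3/4$. Shrink each $g_j(I_j^*)$ to a run of whole bins. For small $\Delta$, this gives a reference box whose window is regular. With high probability it contains more than half of the pilot samples, and hence their median. Each of its bins has probability at least $3\gamma_0\Delta$ within the box, for some constant $\gamma_0>0$.

Apply (8) on the pilot half, with $y=\gamma\Delta n/4$, to every intersection of a box with one of its bins. Only polynomially many distinct events arise, and $n\Delta\ge\sqrt N/2$. So all these inequalities hold together with high probability. The reference box is then admissible, and the selected box contains it.

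Conversely, each bin of the selected box has probability at least $\gamma\Delta/4$ within that box. Its preimage in $T_j$ has length $O(\Delta)$ by Assumption 3, and length $\gtrsim\Delta$ because $p_j$ is bounded. The average of $p_j$ on this preimage is therefore $\gtrsim1$. By Lemma 4, $p_j\gtrsim1$ throughout it when $\Delta$ is small.

Thus the selected window is regular, and its bins have length of order $\Delta$ in the variables $t_j$. We work on this window from now on.

### D. Representing the Leakage

Let $\mathcal H$ be the space of all $F=u^{(1)}-u^{(2)}$ formed as in (3) from functions $h_j\in L^2(I_j)$. By Lemma 1, each $F$ has a representation whose components have norm $O(\|F\|)$. Hence $\mathcal H$ is complete.

Let $RF$ be $u^{(1)}$ minus its orthogonal projection onto affine functions of $s$. Lemma 1 also shows that $R$ is a well-defined bounded linear operator on $\mathcal H$.

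**Lemma 5.** *There is $\psi=\sum_j\psi_j(t_j)$, with each $\psi_j$ bounded and Lipschitz with uniform constants, such that $\langle k,RF\rangle=\langle\psi,F\rangle$ for all $F\in\mathcal H$.*

*Proof:* The Riesz theorem gives $\psi\in\mathcal H$ with $\|\psi\|\lesssim1$. By Lemma 1, we may take $\|\psi_j\|_{L^2(I_j)}\lesssim1$. Note that $\langle k,RF\rangle=\langle k,u^{(1)}\rangle$. Testing with functions of a single channel yields

$$p_j\psi_j=1\{j\in\mathcal J_1\}\,\pi_j[k]-\sum_{i\ne j}\pi_j[\psi_i(t_i)].$$

These are normal equations of the type used in additive regression [13]. By Lemma 4, the right side is bounded. Since $p_j\gtrsim1$, every $\psi_j$ is bounded. A second use of Lemma 4 shows that the right side is Lipschitz. So is $p_j$, and therefore so is $\psi_j$. ∎

The unobserved leakage is thus a correlation between the observed mismatch and a Lipschitz additive function. Step 3 nearly removes every such correlation.

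### E. Final Bound

*Proof of Theorem 3:* Apply (13) on the pilot half to each of the $O(N^M)$ boxes whose window is regular with the constant found above. Give each a failure probability of order $N^{-M-1}$. Then $\rho\lesssim N^{-r}$, so $\|\phi\|\lesssim\varepsilon$ on the selected window. The pilot-half mean of $w(R\phi)^2$ is $O(\varepsilon^2)$ as well.

*Empirical norms.* Let $V\subset U\subset\mathcal H$ consist of the sums whose components are, respectively, constant and affine on each bin. Then $RV\subset U$.

For $u\in U$, Lemma 1 supplies components that are affine on each bin and have norm $O(\|u\|)$. Hence $\|wu\|_\infty\lesssim\Delta^{-1/2}\|u\|$. Equivalently, an orthonormal basis $(\Phi_a)$ of $U$ satisfies $w\sum_a\Phi_a^2\lesssim1/\Delta$.

We use the following result [16, Theorem 1]. For $m$ orthonormal functions whose squares sum to at most $K'$, the empirical Gram matrix from $n$ samples is within $1/2$ of $I$ in operator norm, except with probability $2m\exp(-n/(CK'))$. A union bound over the boxes with the above properties shows that, on each half, the empirical norm on $U$ is equivalent to $\|\cdot\|$.

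Now condition on the pilot half. Let $P_n$ be the empirical law of the correction half, and put $\mathbb G=P_n-P$. For each fixed $F$, a second-moment calculation gives

$$|\mathbb G(wF)|\lesssim\frac{\|F\|}{\sqrt n},\qquad \sup_{u\in U,\ \|u\|\le1}|\mathbb G(wFu)|\lesssim\frac{\|F\|}{\sqrt{n\Delta}}. \tag{14}$$

Indeed, the expected square of the supremum is at most $n^{-1}P(wF^2\sum_a\Phi_a^2)$.

*Leakage on one half.* Let $v^*$ and $\hat v=v^{(1)}-v^{(2)}$ be the population and empirical projections of $\phi$ onto $V$. Put $\chi=\phi-v^*$ and $d=\hat v-v^*$. The function $\chi$ is fixed by the conditioning, and $\|\chi\|\lesssim\varepsilon$. The normal equations are

$$P_n[w(\chi-d)v]=0\qquad(v\in V).$$

Taking $v=d$ gives $P_n(wd^2)=\mathbb G(w\chi d)$. By (14), $\|d\|\lesssim\varepsilon/\sqrt{n\Delta}$, and so $\|\hat v\|\lesssim\varepsilon$.

On $W$, the corrected encoder is $\hat u=\hat m(s)+\hat e$, where $\hat m$ is affine and

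$$\hat e=R(\chi-d)=R\phi-R\hat v.$$

Let $\psi_\Delta\in V$ approximate $\psi$ within $O(\Delta)$ uniformly, as Lemma 5 allows. That lemma and the normal equation for $\psi_\Delta$ give

$$P_n(k\hat e)=\mathbb G(kR\chi)-\mathbb G(kRd)+\langle\psi-\psi_\Delta,\chi-d\rangle-\mathbb G(w\psi_\Delta\chi)+\mathbb G(w\psi_\Delta d).$$

By (14), the first and fourth terms are $O(\varepsilon/\sqrt n)$, and the second and fifth are $O(\varepsilon/(n\Delta))$. The third is $O(\Delta\varepsilon)$. Since $\Delta\ge N^{-1/2}$,

$$|P_n(k\hat e)|\lesssim\Delta\varepsilon. \tag{15}$$

Over the full sample, we also have

$$P_N(w\hat e^2)\lesssim\varepsilon^2. \tag{16}$$

For $R\phi$, this was shown above on the pilot half, and it follows from Markov's inequality on the other half. For $R\hat v\in U$, it follows from the equivalence of norms.

*Nondegeneracy.* Apply Lemma 1 to the step functions $v_j$. Each resulting $e_j$ has the same slope $\sigma_j$ on all its bins, so

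$$\Delta|\sigma_j|\lesssim\|e_j(t_j)\|\lesssim\varepsilon.$$

The correction therefore changes the coefficient of $s$ by $O(\varepsilon/\Delta)$. This is small by hypothesis. By Theorem 2(c), the coefficient matrix of $\hat m$ has singular values of order one.

*Joining the halves.* Write $\hat u_i=\mu_i+\Theta_i^\top s+\hat e_i$ for $i=1,2$. Let $T^*$ be the affine map sending $\mu_2+\Theta_2^\top s$ to $\mu_1+\Theta_1^\top s$.

By (16), $T^*$ has root-mean-square residual $O(\varepsilon)$ in the regression of Step 4. That regression includes all samples in $\mathcal Z_\kappa$, so the Gram matrix of $(1,\hat u_2-\mu_2)$ is bounded below. Hence $(\hat T-T^*)(\mu_2+\cdot)$ has coefficients $O(\varepsilon)$.

The output is thus $\mu_1+\Theta_1^\top s+e$. On one half, $e=\hat e_1$. On the other, $e$ is a bounded matrix times $\hat e_2$, plus an affine function of $s$ with coefficients $O(\varepsilon)$. By (16), $\mathcal E\lesssim\varepsilon$.

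Since $P[k\cdot(1,s)]=0$, its empirical version on either half is $O(N^{-1/2})$. With (15), this gives $|P_N(ke)|\lesssim\Delta\varepsilon$.

Finally, (6) and $\hat\Sigma-\Sigma=O(N^{-1/2})$ show that the row of $\Omega^{(q)}$ corresponding to $i_0$ equals $P_N(ke^\top)+O(\varepsilon/\sqrt N)$. Also $\Theta^{(q)}=\Theta_1+O(\varepsilon)$. This proves (5) and the claim on the singular values. ∎

## V. Lower Bounds

We prove Theorem 4 with random bumps, in the manner of Bakhvalov [10]. Here the bumps hide a small independent displacement of almost every latent sample.

### A. Hidden Displacements

Fix a small $\theta>0$, and divide $\mathbb R$ into cells of length $\tau=\theta/N$. Let $\varphi$ be smooth and supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[\theta,1-\theta]$. Define

$$g_j(t)=t+a\sum_i\sigma_{ji}\,\varphi(t/\tau-i),\qquad a=a_0N^{-r}, \tag{17}$$

where the $\sigma_{ji}$ are independent and uniform on $[-1,1]$. For a small constant $a_0$, the derivative bounds of Theorem 4 hold and $a\le\theta\tau$. Each $g_j$ maps every cell onto itself. It suffices to prove (a) on average over this prior, with any randomness of the estimator held fixed.

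Call sample $\ell$ *isolated* if, in every channel, $x_{\ell j}$ is alone in its cell and at least $2\theta\tau$ from the ends of the cell. This property is determined by the data. For an isolated sample, $x_{\ell j}=t_j(z_\ell)+a\sigma_{ji}$, and this $\sigma_{ji}$ affects no other observation.

Condition on the data and on all latent coordinates except the first shared coordinates $s_{\ell1}$ of the isolated samples. These remaining coordinates are then independent and uniform on the intervals

$$J_\ell=\{s_{\ell1}\in[-1,1]:\ |x_{\ell j}-t_j(z_\ell)|\le a\text{ for all }j\}.$$

To see this, fix the set of isolated samples and all cell assignments. For each isolated sample, change variables from $(z_\ell,(\sigma_{ji})_j)$ to $(z_\ell,x_\ell)$. The Jacobian and the joint density are constant. The only constraints on $z_\ell$ are that it lies in the cube and that $|x_{\ell j}-t_j(z_\ell)|\le a$.

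Some $\beta_{j1}$ is nonzero, so $|J_\ell|\lesssim a$. Put $C_0=\max\{1,\max_j|\beta_{j1}|\}$, and call an isolated sample *free* if $|J_\ell|\ge\theta a/C_0$. This holds whenever its $M$ coefficients satisfy $|\sigma_{ji}|\le1-\theta$.

The densities of the $t_j$ are bounded. So sharing a cell, lying near a cell end, and having a large coefficient each have probability $O(\theta)$. By Markov's inequality, all but $O(\theta N/\delta)$ samples are free, with probability at least $1-\delta/4$.

From now on, sums run over the samples in $\mathcal Z_\kappa$, a set fixed by the conditioning. For small $\theta$ and large $N$, with probability at least $1-\delta/2$,

$$\sum_{\ell\text{ free}}(c^{(q)}_{\ell1})^2\gtrsim N. \tag{18}$$

For isolated samples, write $s_{\ell1}=\bar s_{\ell1}+\xi_\ell$, where $\bar s_{\ell1}$ is the midpoint of $J_\ell$. For the others, put $\bar s_{\ell1}=s_{\ell1}$ and $\xi_\ell=0$.

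### B. Total Error

Let $\Gamma$ be the distance from the vector $(s_{\ell1})_\ell$ to the span of the all-ones vector and the rows of $Y$. This span is fixed by the conditioning, and has dimension at most $D+1$. By (18),

$$\mathbb E\Gamma^2\ge\sum_\ell\operatorname{Var}\xi_\ell-(D+1)\max_\ell\operatorname{Var}\xi_\ell\gtrsim a^2N.$$

The function $\Gamma$ is 1-Lipschitz in $\xi$. The Poincaré inequality on a product of intervals gives $\operatorname{Var}\Gamma\lesssim a^2$. Hence $\Gamma\gtrsim a\sqrt N$ with conditional probability $1-O(1/N)$.

Suppose $Y$ is $K$-nondegenerate and $\mathcal E$ is below a small constant. By (6), the matrix attaining $\mathcal E$ has a bounded inverse, so $\Gamma\lesssim\sqrt N\,\mathcal E$. Thus $\mathcal E\gtrsim N^{-r}$ for $K$-nondegenerate outputs.

### C. Leakage

Center $Y$, and regress it on the vectors $\bar\zeta_\ell=\zeta_\ell-\xi_\ell\mathbf e$, where $\mathbf e$ is the unit vector of the coordinate $s_1$. Denote the Gram matrix, the coefficient matrix and the residuals by $\bar\Sigma$, $\bar\Xi$ and $\bar r_\ell$. Put $\vartheta=\bar\Xi^\top\mathbf e$. All of these are fixed by the conditioning.

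With probability tending to one, $\bar\Sigma$ is within $N^{-1/4}$ of $\Sigma$, which is diagonal. Nondegeneracy then implies $N^{-1}\sum|y_\ell|^2\lesssim1$ and $|\vartheta|\ge1/(2K)$. These two properties are also fixed by the conditioning, so we may assume them.

Since $\sum\bar\zeta_\ell\bar r_\ell^\top=0$, the coefficient matrix $\Xi$ for the true regressors satisfies

$$\Xi-\bar\Xi=\hat\Sigma^{-1}\frac1N\sum_\ell\xi_\ell\big(\mathbf e\,\bar r_\ell^\top-\zeta_\ell\vartheta^\top\big).$$

Replacing $\hat\Sigma$ and $\zeta_\ell$ by $\bar\Sigma$ and $\bar\zeta_\ell$ costs $O(a^2)$. Let $i_0$ index the coordinate $c_1^{(q)}$, and multiply row $i_0$ by $\vartheta/|\vartheta|^2$. We get

$$\Omega^{(q)}_{1,:}\,\vartheta/|\vartheta|^2=\omega_0+\frac1N\sum_\ell\omega_\ell\xi_\ell+O(a^2),$$

where $\omega_0$ and the $\omega_\ell$ are fixed by the conditioning. Because $\Sigma$ is diagonal,

$$\frac1N\sum_\ell\big(\omega_\ell+c^{(q)}_{\ell1}/\Sigma_{i_0i_0}\big)^2=o(1).$$

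By (18), the random sum has standard deviation $\gtrsim a/\sqrt N$. It is log-concave, being a sum of independent uniform variables. A log-concave density is bounded by the reciprocal of its standard deviation [17].

The sum therefore falls in a given interval of length $\eta a/\sqrt N$ with probability $O(\eta)$. Since $a^2=o(a/\sqrt N)$, a small choice of $\eta$ proves (a).

For (b), let $g_j=\mathrm{id}$. The bound (18) still holds for the sum over isolated samples, by the same argument. Put $\xi_\ell=a\,c^{(q)}_{\ell1}/C_0$ for isolated samples, and $\xi_\ell=0$ otherwise.

Define $f_j$ by formula (17), with coefficient $\beta_{j1}\xi_\ell/a$ in the cell of each isolated sample $\ell$, and zero in all other cells. Let $B^{(q)}$ consist of the first $D$ rows of a left inverse of $A^{(q)}$. At every sample, both views output $s_\ell$ with $\xi_\ell$ added to its first coordinate. So the cost is zero.

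By (6) and (18), the leakage is $\gtrsim a$. Centering and whitening apply the same transformation to both outputs, and its singular values are of order one. This gives the required $(C,0)$-solution. ∎

## VI. Conclusions

For post-nonlinear multimodal learning with $r$ bounded derivatives, the minimax total error is of order $N^{-r}$ and the minimax leakage is of order $N^{-r-1/2}$. Every smooth zero-cost DeepCCA solution attains the first rate. A cross-fitted regression attains both, with an encoder that remains a sum of single-channel functions.

The sharp rates use the density conditions of Section III and the noiseless model (1). They are stated at a fixed margin, which Theorem 2 removes when the views have separate extremes. With no margin and no such condition, we obtain $O(N^{-1/2}+\sqrt\nu)$, and we do not claim that this is sharp. The dependence of the constants on the dimensions also remains to be determined.
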